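# Moments do not determine the mean delay in k-limited polling systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the moments of the service and switch-over times determine mean waiting times under $k$-limited service with Poisson arrivals. Boon and Winands found that two moments describe a critically loaded queue in the heavy-traffic limit. We study their two-queue model with general distributions of finite variance, service limits $k_i\le k$, and utilization $1-\delta$ at the bottleneck. The ratios of arrival rate to service limit at the two queues are assumed to differ by at least a fixed factor. For the non-bottleneck queue, we prove that the largest ratio between the mean waiting times of two systems with equal moments has the exact order $1+\min\{\delta^{-2},\sqrt k,k\delta\}$. This order is the same whether two moments agree or all of them do. The proof yields an explicit formula for this mean waiting time that is accurate within a constant factor. At the bottleneck, equal moments leave a relative gap bounded away from zero when $\delta$ is small and $k\delta$ is large. In 1-limited systems with load $\rho$, many queues and no switch-over times, the ratio at the bottleneck can exceed any number below $1/(1-\rho)$.

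## 1. Introduction

This note studies what the moments of the service and switch-over times reveal about mean waiting times in a $k$-limited polling system. In such a system the server leaves queue $i$ after $k_i$ services, or sooner if that queue empties.

Exact results for these systems are scarce, so their design relies on approximations. The classical ones [6, 7, 11] use only the arrival rates, the service limits and two moments of each distribution. This is a natural choice, because with Poisson arrivals and exhaustive service two moments determine the mean waiting times exactly [15].

Boon and Winands [1, 2] gave further support for this choice in heavy traffic (HT). In a two-queue model they let the utilization $u_2$ of the second queue tend to one. The first queue then behaves as a vacation queue, and the scaled length of the second becomes exponential with a mean expressed in two moments. They obtained these limits for exponential distributions and conjectured the exponential limit in general. They also observed that two moments can be moved between switch-over and service times without changing this limit, and they proposed their asymptotics as a basis for approximations at general load.

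We determine how far a description by moments can be carried. Suppose that the service limits are at most $k$, that $u_2=1-\delta$, and that the Poisson arrival rates make $\lambda_1/k_1$ smaller than $\lambda_2/k_2$ by a fixed factor. Among systems with equal rates, limits and moments, the largest ratio between mean waiting times at the first queue has the exact order
$$1+\min\{\delta^{-2},\ \sqrt k,\ k\delta\}.$$
The upper bound needs only two equal moments, and the lower bound holds even when all moments are equal. Thus higher moments improve the worst case by at most a constant factor, and every approximation based on moments has a worst-case error factor of order at least $k^{1/4}$. Close to critical load, the gap stays bounded precisely when $\delta=O(1/k)$.

We also give lower bounds for the bottleneck queue itself. With two queues, equal moments leave a fixed relative gap when $\delta$ is small and $k\delta$ is large. With many queues and no switch-over times, the gap is unbounded as the load tends to one, even though every service limit equals one.

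As a by-product, we obtain a three-term formula for the mean waiting time at the first queue of the two-queue model. Under the same separation of the ratios $\lambda_i/k_i$, it is accurate within a constant factor for all stable loads, service limits and distributions of finite variance.

The closest earlier work is that of Gupta, Harchol-Balter, Dai and Zwart [12], from whom we take the notion of a gap. They bounded it from below for the $M/G/K$ queue with two given moments. Gupta and Osogami [13] conjectured extremal distributions when more moments are given. In polling, the exact solution of the two-queue 1-limited model involves the full service-time transforms [4], and under an adaptive policy even stability can depend on the whole distribution [8]. We know of no earlier unbounded gap for $k$-limited service.

Our examples combine two classical ideas. Rare large values can carry the variance of a distribution [12, 16], and laws on interlacing geometric sequences can share all their moments [14]. The analysis uses the mean-value form of the Fuhrmann–Cooper decomposition [10] and a balance equation of the kind studied in [5].

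## 2. Model description

One server alternates between two queues, $Q_1$ and $Q_2$. Customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i>0$ and are served in order of arrival. Their service times $B_i>0$ have mean $b_i$. A visit to $Q_i$ ends after $k_i$ services or when $Q_i$ is empty. We call the visit *full* if it contains $k_i$ services.

Each visit to $Q_i$ is followed by a switch-over time $S_i$, and $s=\mathbb E[S_1+S_2]>0$. The server keeps switching when the system is empty. The arrival streams, service times and switch-over times are independent, and the service and switch-over times have finite second moments.

Write
$$\rho_i=\lambda_ib_i,\qquad \rho=\rho_1+\rho_2,\qquad x_i=\lambda_i/k_i,\qquad \tau=k_2b_2 .$$
As in [1], the utilization of $Q_i$ is $u_i=\rho+x_is$. We fix $\theta\in(0,\frac12]$ and assume that
$$\delta:=1-u_2>0,\qquad x_1\le(1-\theta)x_2. \tag{1}$$
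The second condition is a quantitative form of the assumption $x_1<x_2$ in [1]. It makes $Q_2$ the bottleneck. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\theta$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

Under (1) the system is stable [9], and we consider it in steady state. Let $N_i$ be the queue length and $W_i$ the waiting time at $Q_i$. For a visit to $Q_i$, let $D_i$ be the number served, $Z_i$ the number left behind, and $I_i$ the ensuing intervisit period. The mean cycle time $c$ satisfies
$$c=\frac{s}{1-\rho},\qquad \mathbb E[D_i]=\lambda_ic,\qquad \mathbb E[I_i]=(1-\rho_i)c .$$
Since $x_2(\tau+s)=1-\rho_1-\delta$, we have
$$x_1(\tau+s)\le(1-\theta)(1-\rho_1). \tag{2}$$

If a visit to $Q_1$ begins with $N_1\ge k_1$, then by (2) the mean change of $N_1$ over the next cycle is at most $-\theta k_1(1-\rho_1)$. The second moment of this change is bounded over all states. The Foster–Lyapunov bound with test function $N_1^2$ therefore gives $\mathbb E[W_1]<\infty$.

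For $m\in\{2,3,\dots,\infty\}$, define the *gap*
$$\Gamma_m(k,\delta)=\sup\frac{\mathbb E[W_1]}{\mathbb E[W_1']}.$$
The supremum runs over pairs of systems that satisfy (1) with the given $\delta$ and share

- the arrival rates;
- the service limits $k_1,k_2\le k$;
- the first $m$ moments, assumed finite, of each of $B_1,B_2,S_1,S_2$.

A prime marks the second system of a pair.

## 3. Analysis

We first introduce the quantities in which $\mathbb E[W_1]$ will be expressed. The mean residual time of the server's current activity is
$$R=R_1+R_2+\frac{\mathbb E[S_1^2]+\mathbb E[S_2^2]}{2c},\qquad R_i=\frac{\lambda_i\mathbb E[B_i^2]}{2}.$$
A tilde denotes a Laplace–Stieltjes transform. Let $B_i^{\rm res}$ have density $\mathbb P[B_i>y]/b_i$. Define the increasing functions $w_i(\xi)=\rho_i\,\mathbb E[1-e^{-\xi B_i^{\rm res}}]$ and $w=w_1+w_2$. Then
$$\lambda_i\bigl(1-\widetilde B_i(\xi)\bigr)=\xi\bigl(\rho_i-w_i(\xi)\bigr). \tag{3}$$
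Let $U$ be the sum of the stationary workload of the $M/G/1$ queue fed by both streams and an independent residual switch-over time. Thus
$$\widetilde U(\xi)=\frac{1-\rho}{1-\rho+w(\xi)}\sum_{j=1}^2\frac{1-\widetilde S_j(\xi)}{s\xi},\qquad \mathbb E[U]=\frac R{1-\rho}. \tag{4}$$
Finally, put
$$A=\frac R{1-\rho_1}+(1-\rho_1)c,\qquad M=\mathbb E\min\Bigl\{\tau,\frac U{1-\rho_2}\Bigr\},\qquad H=\frac1{(1-\rho)(1-\rho_2)}.$$

We shall prove that $\mathbb E[W_1]\asymp A+M$. Two moments determine $A$ and $H$, but not $M$. Set $\xi_0=1/(\tau(1-\rho_2))$. From $\frac12\min\{y,1\}\le1-e^{-y}\le\min\{y,1\}$ we get
$$\tfrac12M\le\tau\bigl(1-\widetilde U(\xi_0)\bigr)\le M\le\min\{\tau,RH\}. \tag{5}$$

**Lemma 1.** *If $\rho_i\,\mathbb P[B_i^{\rm res}\ge y]\ge\frac18$ for some $i$ and $y>0$, then $M\gtrsim\min\{\tau,yH\}$. In particular, $M\gtrsim\min\{\tau,b_iH\}$ whenever $\rho_i\ge\frac14$.*

*Proof.* The hypothesis gives $w(\xi_0)\ge\frac1{16}\min\{1,\xi_0y\}$. By (4),
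$$1-\widetilde U(\xi_0)\ge\frac{w(\xi_0)}{1-\rho+w(\xi_0)}\ge\frac1{32}\min\Bigl\{1,\frac{\xi_0y}{1-\rho}\Bigr\},$$
and (5) gives the first claim. The density of $B_i^{\rm res}$ is at most $1/b_i$, so $\mathbb P[B_i^{\rm res}\ge b_i/2]\ge\frac12$. This gives the second. ∎

### 3.1. Mean-value relations

Let $\mathbb E_2$ denote the average over the instants at which a service at $Q_2$ begins. The visit containing such a service has mean size
$$\kappa=\mathbb E[D_2^2]/\mathbb E[D_2].$$

**Lemma 2.** *We have*
$$(1-\rho_1)\mathbb E[W_1]\asymp R+\rho_2b_2\kappa, \tag{6}$$
$$\mathbb E[W_1]\ge\tfrac12(1-\rho_1)c,\qquad \rho_2\,\mathbb E_2[N_1]\le(1-\rho_1)\lambda_1\mathbb E[W_1]. \tag{7}$$

*Proof.* A customer at $Q_1$ waits for any service in progress at $Q_1$, for the customers waiting ahead of it, and during intervisit periods. By PASTA and Little's law,
$$(1-\rho_1)\mathbb E[W_1]=R_1+\frac{\mathbb E\int_{I_1}N_1(t)\,dt}{\lambda_1c}=R_1+T+\frac{\mathbb E[Z_1I_1]}{\lambda_1c}, \tag{8}$$
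where $T=\mathbb E[I_1^2]/(2c)$. The second equality holds because arrivals at $Q_1$ during $I_1$ do not affect its length.

The first inequality in (7) follows from $T\ge\mathbb E[I_1]^2/(2c)$. For the second, note that the services at $Q_2$ contribute at least $\rho_2c\,\mathbb E_2[N_1]$ to the expected integral in (8).

To bound the last term of (8), write $Z_i=Z_i^{\rm old}+Z_i^{\rm new}$. Here $Z_i^{\rm old}$ counts the customers left waiting when the $k_i$-th service of the visit begins, and $Z_i^{\rm new}$ counts the arrivals during that service. Both are zero unless the visit is full.

Let $X_j$ be the number left waiting when the $j$-th service begins. Within the visit, $X_{j+1}=(X_j+a_j-1)^+$, where the numbers $a_j$ of arrivals per service are i.i.d. The supremum of the random walk with steps $a_j-1$ has mean $\lambda_iR_i/(1-\rho_i)$, by the Pollaczek–Khinchine formula. Hence, given the history at the start of the $j$-th service, the mean of $Z_i^{\rm old}$ is at most $X_j+\lambda_iR_i/(1-\rho_i)$.

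Take expectations on $\{D_i\ge j\}$ and sum over $j\le k_i$. The customers counted by $X_j$ are those who arrived while the $j$-th customer was waiting, so $\mathbb E\sum_{j\le D_i}X_j=\lambda_ic\cdot\lambda_i\mathbb E[W_i]$. We obtain
$$\mathbb E[Z_i^{\rm old}]\le x_ic\,\lambda_i\Bigl(\mathbb E[W_i]+\frac{R_i}{1-\rho_i}\Bigr),\qquad i=1,2. \tag{9}$$
Given $Z_1^{\rm old}$, the mean of $I_1$ is at most $\tau+s$. Therefore (2) and (9) give
$$\frac{\mathbb E[Z_1^{\rm old}I_1]}{\lambda_1c}\le(1-\theta)(1-\rho_1)\mathbb E[W_1]+R_1 .$$

Let $B$ be the length of the $k_1$-th service of the visit, with $B=0$ if the visit is not full. The arrivals at $Q_1$ during this service do not affect $I_1$, and a visit is full with probability at most $\lambda_1c$. Thus
$$\frac{\mathbb E[Z_1^{\rm new}I_1]}{\lambda_1c}=\frac{\mathbb E[BI_1]}c\le\frac{\mathbb E[B^2]+\mathbb E[I_1^2]}{2c}\le R_1+T .$$
Substitution in (8) yields
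$$R_1+T\le(1-\rho_1)\mathbb E[W_1]\le(3R_1+2T)/\theta .$$

Finally, $I_1=S_1+V_2+S_2$, where $V_2$ is the duration of the visit to $Q_2$. Wald's identities give $\mathbb E[V_2^2]\ge2cR_2$ and $\mathbb E[(V_2-b_2D_2)^2]\le2cR_2$. Hence $\mathbb E[V_2^2]\asymp cR_2+b_2^2\,\mathbb E[D_2^2]$. It follows that $R_1+T\asymp R+\rho_2b_2\kappa$, which proves (6). ∎

### 3.2. Balance equation

To estimate $\kappa$, we evaluate the joint queue-length transform at a single point $(z_1,z_2)$. The coordinate $z_2$ is chosen to measure $\kappa$, and $z_1$ is chosen to remove the services at $Q_1$ from the balance equation.

Put $q=k_2/(k_2+1)$. Let $z_2\in(0,1)$ be the generating function, evaluated at $q$, of the number served in a busy period of $Q_2$ in isolation. Then $z_2=q\widetilde B_2(\xi_2)$, where $\xi_2=\lambda_2(1-z_2)$.

At the start of a service at $Q_2$, let $Y$ be the number of services needed to empty $Q_2$ if the server were to stay. Then $\mathbb E_2[q^Y]=\mathbb E_2[z_2^{N_2}]$. The number $\min\{k_2,Y\}$ is at most the size of the current visit. It is at least the number of services remaining in that visit, counting the one that starts, and this number has mean $(\kappa+1)/2$. Since $q^{k_2}\le\frac12$, concavity gives
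$$\tfrac12\min\{k_2,Y\}\le k_2(1-q^Y)\le\min\{k_2,Y\}.$$
Consequently
$$\kappa/4\le k_2\bigl(1-\mathbb E_2[z_2^{N_2}]\bigr)\le\kappa. \tag{10}$$

By the intermediate value theorem, there is $z_1\in(0,1)$ with $z_1=\widetilde B_1(\xi)$, where $\xi=\lambda_1(1-z_1)+\xi_2$. Using (3), the equations for $z_1$ and $z_2$ become
$$\xi_2=\xi\bigl(1-\rho_1+w_1(\xi)\bigr),\qquad x_2z_2=\xi_2\bigl(1-\rho_2+w_2(\xi_2)\bigr). \tag{11}$$
We also have $x_2=\rho_2/\tau$, $\lambda_1(1-z_1)\le\rho_1\xi$ and $\rho_1+\rho_2<1$. It follows that
$$\xi\le\frac{x_2}{(1-\rho_1)(1-\rho_2)}\le\xi_0,\qquad \lambda_i(1-z_i)(1-\rho_i)\le x_2\quad(i=1,2). \tag{12}$$

Let $P=\mathbb E_2[z_1^{N_1}z_2^{N_2}]$, and let $F_j$ be the mean of $z_1^{N_1}z_2^{N_2}$ when $S_j$ begins. In conditional expectation, a service at $Q_i$ multiplies $z_1^{N_1}z_2^{N_2}$ by $\widetilde B_i(\xi)/z_i$, which equals one for $i=1$. A switch-over multiplies it by $\widetilde S_j(\xi)$. The expected change over a cycle is zero, so
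$$\lambda_2c\Bigl(\frac{\widetilde B_2(\xi)}{z_2}-1\Bigr)P=\sum_{j=1}^2\bigl(1-\widetilde S_j(\xi)\bigr)F_j .$$
By (3) and (11), $\lambda_2(\widetilde B_2(\xi)-z_2)=\xi(1-\rho+w(\xi))$. Comparison with (4) gives
$$P=z_2\,\widetilde U(\xi)\,F, \tag{13}$$
where $F$ is a convex combination of $F_1$ and $F_2$.

Consider the start of a switch-over. Unless the latest visit to $Q_i$ was full, all customers at $Q_i$ arrived in its current intervisit period. Using (12) and $\mathbb P[D_i=k_i]\le x_ic$, we find
$$1-F\le\sum_{i=1}^2\Bigl(\mathbb P[D_i=k_i]+(1-z_i)\lambda_i\mathbb E[I_i]\Bigr)\le4x_2c. \tag{14}$$

### 3.3. Service times with equal moments

We need two laws that share all moments but carry their variance on very different scales.

**Lemma 3.** *Fix $v>0$. For all large $L$ there are laws $G_L$ and $G_L'$ on $(0,\infty)$, with mean one and equal finite moments of every order, such that as $L\to\infty$:*

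1. *their common variance tends to $v$;*
2. *$G_L$ converges weakly to the law of mean one with mass $1/(1+4v)$ at $1+2v$ and the remaining mass at $\frac12$;*
3. *$G_L'$ has mass $1-O(L^{-2})$ at a point $a_L\to1$, and mass asymptotic to $v/L^2$ at a point $\ell_L\sim L$.*

*Proof.* Let $y_0=\frac12$, $y_1=1$, $y_2=1+2v$, and $y_j=L^{j-2}$ for $j\ge3$. For $n\ge3$ and $0\le j\le n$, put
$$p_j^{(n)}=\frac{\prod_{i=3}^ny_i}{\prod_{0\le i\le n,\ i\ne j}|y_j-y_i|}.$$
The $n$-th divided difference of a polynomial of degree below $n$ vanishes. Hence
$$\sum_{j\text{ even}}p_j^{(n)}y_j^r=\sum_{j\text{ odd}}p_j^{(n)}y_j^r,\qquad r=0,1,\dots,n-1. \tag{15}$$

As $n\to\infty$, $p_j^{(n)}$ increases to a finite limit $p_j$. For $j\ge3$,
$$p_j=\frac{y_j}{\prod_{i=0}^2(y_j-y_i)}\ \prod_{l=1}^{j-3}\frac1{L^l-1}\ \prod_{l=1}^\infty\frac1{1-L^{-l}}=\bigl(1+o(1)\bigr)\,y_j^{-2}L^{-(j-2)(j-3)/2},$$
uniformly in $j$ as $L\to\infty$. All moments of these weights are therefore finite. By monotone convergence, (15) holds for the $p_j$ and every integer $r\ge0$.

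Moreover, as $L\to\infty$,
$$p_0\to\frac4{1+4v},\qquad p_1\to\frac1v,\qquad p_2\to\frac1{v(1+4v)} .$$
Divide the even and the odd weights by their common total mass, which tends to $1/v$. The odd weights show that the common mean tends to $1$ and the common second moment to $1+v$. Dividing all atoms by the common mean gives $G_L$ from the even weights and $G_L'$ from the odd ones. ∎

Keeping $n$ fixed instead gives finitely supported laws with the same three properties and $n-1$ equal moments. For any finite number of moments, the laws $G_L$ and $G_L'$ can thus be taken bounded.

### 3.4. Main results

**Theorem 1.** *Under (1),*
$$\mathbb E[W_1]\asymp\frac R{1-\rho_1}+\frac{(1-\rho_1)s}{1-\rho}+\mathbb E\min\Bigl\{k_2b_2,\frac U{1-\rho_2}\Bigr\}=A+M,$$
*with constants that depend only on $\theta$.*

*Proof.* We begin with the upper bound. By (6), it suffices to bound $\rho_2b_2\kappa/(1-\rho_1)$. From (10), (13), (14), (12) and (5),
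$$\tfrac14b_2\kappa\le\tau(1-P)\le\tau(1-z_2)+M+4\rho_2c .$$
Since $\rho_2\le1-\rho_1$, the last two terms contribute at most a constant times $A+M$. By (12),
$$\tau(1-z_2)\le\min\{\tau,\ b_2/(1-\rho_2)\}.$$
If $\rho_2\ge\frac14$, this is $\lesssim M$ by Lemma 1. If $\rho_2<\frac14$, its product with $\rho_2/(1-\rho_1)$ is $\lesssim A$, because $R\ge\rho_2b_2/2$.

For the lower bound, (6) and (7) give $A\lesssim\mathbb E[W_1]$. If $\rho_2\le1-\rho$, then $\rho_2\le\frac12$ and $1-\rho_1\le2(1-\rho)$, so $M\le RH\le4A$. We may therefore assume that $\rho_2>1-\rho$, which means $\rho_2>\frac12(1-\rho_1)$.

We claim that
$$M\le32\,\tau(1-P). \tag{16}$$
If $z_2\le\frac12$ or $w(\xi)\ge1-\rho$, then $P\le\frac12$ by (13), and (16) follows from $M\le\tau$. Otherwise $w_1(\xi)\le1-\rho_1$ and $w_2(\xi_2)\le w_2(\xi)\le1-\rho_2$. Then (11) gives
$$\xi\ge\frac{x_2}{8(1-\rho_1)(1-\rho_2)}\ge\frac{\xi_0}{16}.$$
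The function $1-\widetilde U$ is concave and increasing, so $1-P\ge1-\widetilde U(\xi)\ge\frac1{16}(1-\widetilde U(\xi_0))$. Now (5) proves (16).

On the other hand, (10), (7) and (12) give
$$\tau(1-P)\le\tau\bigl(1-\mathbb E_2[z_2^{N_2}]\bigr)+\tau(1-z_1)\mathbb E_2[N_1]\le b_2\kappa+\mathbb E[W_1].$$
Since $\rho_2>\frac12(1-\rho_1)$, relation (6) shows that $b_2\kappa\lesssim\mathbb E[W_1]$. Together with (16), this yields $M\lesssim\mathbb E[W_1]$. ∎

**A pair of systems.** Let $\delta\le\frac1{10}$, $k\delta\ge1$, $\lambda_1\in[\delta,\frac14]$ and $v\ge1$. Take $k_1=k_2=k$. Let $B_1$ be exponential with mean $1$, and let $S_1,S_2$ be exponential with mean $\frac12$. Give $B_2$ the law $G_L$ in the first system and $G_L'$ in the second. Put
$$\lambda_2=\frac{1-\delta-\lambda_1}{1+1/k},\qquad h=\frac1{\delta\lambda_1}.$$
Then $u_2=1-\delta$ and $\lambda_2\ge\frac12\ge2\lambda_1$, so (1) holds with $\theta=\frac12$. Also $1-\rho\in[\delta,2\delta]$ and $1-\rho_2\in[\lambda_1,3\lambda_1]$. Hence $H\asymp h$, and $A\lesssim v+h$ for large $L$.

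By (3) and (4), the law of $U$ is continuous under weak convergence of $B_2$ with fixed mean. So is $M$, which is the expectation of a bounded continuous function of $U$. We can therefore evaluate $M$ and $M'$ at the limiting laws.

For the limit of $G_L$ we have $\mathbb P[B_2^{\rm res}\ge v]\ge(1+v)/(1+4v)\ge\frac14$, so Lemma 1 applies with $y=v$. The limit of $G_L'$ is the point mass at one. For that law $R\le1$, so (5) gives $\lim_LM'\le H$. By Theorem 1, for all sufficiently large $L$,
$$\mathbb E[W_1]\gtrsim\min\{k,vh\},\qquad \mathbb E[W_1']\lesssim v+h, \tag{17}$$
with absolute constants.

**Theorem 2.** *For all integers $k\ge1$, all $\delta\in(0,1)$ and all $m\in\{2,3,\dots,\infty\}$,*
$$\Gamma_m(k,\delta)\asymp1+\min\{\delta^{-2},\ \sqrt k,\ k\delta\},$$
*with constants that depend only on the parameter $\theta$ in (1).*

*Proof.* Write $g$ for the minimum. Since $\Gamma_\infty\le\Gamma_m\le\Gamma_2$, it suffices to bound $\Gamma_\infty$ from below and $\Gamma_2$ from above.

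Two identical systems give $\Gamma_\infty\ge1$, so for the lower bound we may assume that $g\ge100$. The pair above is then available, and varying $\lambda_1$ gives every $h\in[4/\delta,\delta^{-2}]$. With $v=h$, (17) yields
$$\Gamma_\infty(k,\delta)\gtrsim\min\{h,k/h\}.$$
Choose $h$ to be the point of this interval closest to $\sqrt k$. The right-hand side then equals $\sqrt k$, $\delta^{-2}$ or $k\delta/4$, and so it is at least $g/4$.

For the upper bound, take any pair with two equal moments. The quantities $A,R,H,\tau$ are common to both systems. By Theorem 1, it suffices to prove that $M\lesssim(1+g)(A+M')$. There are three cases.

If $\rho\le\frac12$, then $M\le RH\le4A$.

If $\delta\le\frac12(1-\rho)$, then $x_2c=1-\delta/(1-\rho)\ge\frac12$. Hence $A\ge\rho_2c=\tau x_2c\ge\tau/2\ge M/2$.

In the remaining case, $\delta\le1-\rho\le2\delta$ and $\rho_i\ge\frac14$ for some $i$. For this $i$,
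$$\tau=\rho_2/x_2\le1/x_i=k_ib_i/\rho_i\le4kb_i .$$
Lemma 1 now gives $M'\gtrsim\tau\min\{1,H/k\}$, so $M\le\tau\lesssim(1+k/H)M'$. We also have $M\le RH\le HA$. Therefore
$$M\lesssim\bigl(1+\min\{H,k/H\}\bigr)(A+M').$$
Finally, $1/(2\delta)\le H\le\delta^{-2}$ implies $\min\{H,k/H\}\le2g$. ∎

## 4. Discussion

### 4.1. Interpretation

The three terms of Theorem 1 have a simple reading. The first is the order of the delay that $Q_1$ would suffer with nonpreemptive priority. The second is its mean intervisit time. The third describes a visit to $Q_2$ that removes a backlog $U$ at net rate $1-\rho_2$ until the service limit cuts it off.

This cut-off explains why moments fail. Variance carried by moderate service times lengthens the visits to $Q_2$, and its effect on $Q_1$ is amplified by the factor $H$. Variance carried by very long service times is not amplified, because the service limit divides the resulting backlog over many visits. By Lemma 3, the moments cannot tell these situations apart.

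An approximation that uses only rates, limits and moments returns the same value for both systems of a pair. Its worst-case error factor is therefore at least $\Gamma_\infty(k,\delta)^{1/2}$. This is of order $k^{1/4}$ throughout the range $k^{-1/2}\le\delta\le k^{-1/4}$.

Theorem 1 also locates the onset of the HT behavior of [1]. If $k\delta\le\frac14$, one of the last two cases in the proof of Theorem 2 applies and gives $\tau\lesssim A+M$. Since $s\le(1-\rho_1)c\le s+\tau$, we obtain
$$\mathbb E[W_1]\asymp\frac R{1-\rho_1}+k_2b_2+s .$$
Here $k_2b_2+s$ is the mean vacation in the limiting model of [1].

When $k\delta$ is large, the vacation model can be far off, even if all distributions are exponential. Take the rates of our pair with $\lambda_1=\frac14$, and let $B_2$ be exponential with mean one. Theorem 1 gives $\mathbb E[W_1]\lesssim1/\delta$. In the vacation model the mean wait is at least half the mean vacation, and hence at least $k/2$.

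### 4.2. The critically loaded queue

The two-moment limit of [1] concerns $Q_2$, with service limits and distributions fixed as $\delta\downarrow0$. Our results are consistent with that limit. The next theorem shows that no formula in the moments gives $\mathbb E[W_2]$ with uniformly vanishing relative error when $\delta\downarrow0$ and $k\delta\to\infty$.

**Theorem 3.** *There are absolute constants $\varepsilon>0$ and $K$ with the following property. If $\delta\le1/K$ and $k\delta\ge K$, then there are two systems with $k_1=k_2=k$, $u_2=1-\delta$, the same arrival rates $\lambda_1\le\lambda_2/2$ and the same moments of all orders, for which*
$$\mathbb E[W_2']\ge(1+\varepsilon)\,\mathbb E[W_2].$$

*Proof.* Use the pair of Section 3.4 with $\lambda_1=\frac14$ and $v=K\ge10$. All implicit constants below are absolute.

If a cycle begins with at least $k$ customers in one of the queues, the mean change of $N_1+N_2$ over that cycle is at most $\rho-(1-\rho)k<0$. The test function $(N_1+N_2)^2$ thus shows that all mean waiting times are finite.

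The work decomposition of Boxma and Groenendijk [3] states that
$$\Sigma:=\rho_1\mathbb E[W_1]+\rho_2\mathbb E[W_2]=\Omega+\mathbb E[Y_S],\qquad \Omega=\frac{\rho(R_1+R_2)}{1-\rho},$$
where $Y_S\ge0$ is the work present at an arbitrary instant of a switch-over. The value $\Omega\asymp K/\delta$ is common to both systems. By (17), there is an absolute constant $\varepsilon_1\in(0,1)$ such that
$$\rho_1\mathbb E[W_1]\ge\varepsilon_1\Omega,\qquad \mathbb E[W_1']\lesssim K+1/\delta\lesssim\Omega/K .$$
In particular, $\rho_2\mathbb E[W_2']\ge(1-O(1/K))\,\Omega$.

Now consider the first system. When a switch-over begins, the mean of $N_i$ is at most $\mathbb E[Z_i]+c$. The elapsed part of the switch-over adds at most one customer on average, and $\mathbb E[Z_i^{\rm new}]\le1$. Both mean service times are one, $1-\rho_i\ge\frac14$ and $c\le1/\delta$. So (9) gives
$$\mathbb E[Y_S]\lesssim\frac1\delta+\frac{\Sigma+K}{k\delta}\lesssim\frac{\Omega+\Sigma}K .$$
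For large $K$ it follows that $\Sigma\le(1+O(1/K))\,\Omega$, and hence
$$\rho_2\mathbb E[W_2]\le\bigl(1-\varepsilon_1+O(1/K)\bigr)\Omega .$$
Choosing $K$ large enough completes the proof. ∎

### 4.3. Two critically loaded queues

Our upper bounds deteriorate as $\theta\downarrow0$, because Lemma 2 absorbs the customers left behind at $Q_1$ by means of (2). We claim no upper bound that is uniform as $\lambda_1/k_1$ approaches $\lambda_2/k_2$. Allowing such systems can only increase the gap, so the lower bounds remain valid.

## 5. Extension to $N$ ($>2$) queues

In the two-queue model under (1), a large gap at $Q_1$ requires a large service limit. With many queues, a large gap occurs under 1-limited service, and it occurs at the bottleneck.

Consider $N$ queues with independent Poisson arrivals, a common service-time law and zero switch-over times. After each service the server moves to the next nonempty queue in cyclic order. If the system is empty, it waits for the next arrival. The bottleneck is the queue with the largest arrival rate.

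**Theorem 4.** *Let $0<\rho<1$ and $\varphi<1/(1-\rho)$. In this 1-limited model there are a number $N$, arrival rates with sum $\rho$ and unique bottleneck $Q_N$, and two service-time laws with mean one and equal moments of all orders, for which*
$$\mathbb E[W_N']\ge\varphi\,\mathbb E[W_N].$$

*Proof.* Fix $v>0$ and an integer $d\ge2$. Put $n=N-1+d$ and $\lambda=\rho/n$. Give $Q_N$ the arrival rate $d\lambda$ and every other queue the rate $\lambda$. We compare the laws $G_L$ and $G_L'$ of Lemma 3.

*The law $G_L$.* Split $Q_N$ into $d$ consecutive queues, assigning its arrivals to them uniformly at random. This gives a symmetric system with $n$ queues. By symmetry and work conservation, each of its queues has mean waiting time $\rho\,\mathbb E[B^2]/(2(1-\rho))$, where $B$ has law $G_L$.

The original and the split system have the same busy periods. They serve customers in the same order during any busy period that contains at most one customer of $Q_N$. Let $\Lambda$ be the length of a busy period and $Y$ its number of customers. These are independent of the queue labels. The busy period of a tagged customer of $Q_N$ is size-biased by $Y$, and it contains another customer of $Q_N$ with conditional probability at most $dY/n$. Therefore
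$$\mathbb E[W_N]\le\frac{\rho\,\mathbb E[B^2]}{2(1-\rho)}+\frac{\mathbb E\bigl[\Lambda Y\min\{1,dY/n\}\bigr]}{\mathbb E[Y]} .$$

As $L\to\infty$, the pair $(\Lambda,Y)$ converges in distribution to its counterpart for the two-point law of Lemma 3. Its second moments converge to the corresponding values, being continuous functions of the first two service-time moments. Thus $\Lambda Y$ is uniformly integrable, and the last term converges to its value under the two-point law. That value tends to zero as $N\to\infty$, by dominated convergence. Hence
$$\limsup_{N\to\infty}\ \limsup_{L\to\infty}\ \mathbb E[W_N]\le\frac{\rho(1+v)}{2(1-\rho)}. \tag{18}$$

*The law $G_L'$.* Fix $N$, put $\gamma=N\lambda<1$, and choose $\alpha$ with $1<\alpha<1/(1-\gamma)$. Write $\ell=\ell_L$. Services of length $\ell$ begin at a rate asymptotic to $\rho v/\ell^2$.

Let such a service begin at time $0$. Call it *good* if both of the following hold:

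- the next $\lceil2\alpha\ell\rceil$ services all have length $a_L$;
- each arrival count stays within $\ell^{2/3}$ of its mean throughout $[0,\alpha\ell]$.

By Lemma 3 and Kolmogorov's inequality, the service is good with probability tending to one, whatever the state at time $0$.

Consider a good service. Until some queue is skipped, each queue has at most $(t-\ell)^+/(Na_L)+1$ service starts in $(0,t]$. Up to that moment, and for $t\le\alpha\ell$, the number waiting at $Q_i$ is at least
$$\lambda_it-(t-\ell)^+/N-o(\ell),$$
uniformly in $t$. For $\ell\le t\le\alpha\ell$,
$$\lambda t-\frac{t-\ell}N=\frac{\ell-(1-\gamma)t}N\ge\frac{1-(1-\gamma)\alpha}N\,\ell .$$
The last expression is a fixed positive multiple of $\ell$. So, for large $L$, no queue is skipped before time $\alpha\ell$. Moreover, at least $(d-1)\lambda t-o(\ell)$ customers wait at $Q_N$ at each time $t\in[0,\alpha\ell]$.

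The intervals of length $\alpha\ell$ that belong to different good services are disjoint. Summing the areas under the queue-length curve over these intervals and applying Little's law gives
$$d\lambda\,\mathbb E[W_N']\ge\bigl(1-o(1)\bigr)\,\frac{\rho v}{\ell^2}\cdot\frac{(d-1)\lambda\alpha^2\ell^2}2 .$$
Let $L\to\infty$ and then $\alpha\uparrow1/(1-\gamma)$. Since $\gamma\to\rho$ as $N\to\infty$,
$$\liminf_{N\to\infty}\ \liminf_{L\to\infty}\ \mathbb E[W_N']\ge\frac{d-1}d\cdot\frac{\rho v}{2(1-\rho)^2}. \tag{19}$$

The ratio of the right-hand sides of (19) and (18) is
$$\frac{d-1}d\cdot\frac v{1+v}\cdot\frac1{1-\rho},$$
which exceeds $\varphi$ for large $d$ and $v$. It remains to choose $N$ large and then $L$ large. ∎

The bound in (18) is the mean wait under global first-come-first-served order. For large $d$ and $v$, the bound in (19) is, in ratio, close to the mean wait of a negligible class with the lowest priority. The moments thus leave open whether the bottleneck fares as well as an average customer or as badly as one served last.

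## 6. Conclusion

In the two-queue model with Poisson arrivals and separated ratios $\lambda_i/k_i$, moments determine the mean delay at the non-bottleneck queue up to a factor of exact order $1+\min\{\delta^{-2},\sqrt k,k\delta\}$. Moments beyond the second do not change this order. One truncated mean of the $M/G/1$ workload with a residual switch-over time added supplies the missing information, up to a constant factor. For the bottleneck queue we have proved lower bounds only, and the exact order of its gap remains open.
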